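\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\calo}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\journal{-}

\begin{document}

\begin{frontmatter}

\title{An error identity for the homogeneous Rayleigh quotient with a short proof of its sensitivity bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The homogeneous Rayleigh quotient of Ferrandi and Hochstenbach estimates an eigenvalue of a symmetric matrix from an approximate eigenvector. Its sensitivity to the error in this vector has been obtained by expanding a closed formula, and by implicit differentiation. We give a shorter proof: one linear combination of the two optimality equations yields the error exactly. The known expansion and upper bound follow at once, now with an explicit remainder. The published lower bound turns out to be false in general; we prove it in precisely the cases where it holds, and give the sharp constant in all cases.
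\end{abstract}

\begin{highlights}
\item An exact formula for the error of the homogeneous Rayleigh quotient is proved.
\item The proof needs no closed formula, series expansion, or differentiation.
\item The sensitivity bounds follow, with a necessary correction to the lower bound.
\end{highlights}

\begin{keyword}
Homogeneous Rayleigh quotient \sep harmonic Rayleigh quotient \sep eigenvalue problem \sep sensitivity \sep total least squares
\MSC 65F15 \sep 15A18 \sep 15A42
\end{keyword}

\end{frontmatter}

\section{Introduction} \label{sec:intro}
Let $A$ be a real symmetric matrix of order $n \ge 2$, with spectrum $\lambda_1 \le \cdots \le \lambda_n$. Throughout the paper we fix an eigenpair $(\lambda, \bx)$ and write an approximation to $\bx$ as
\begin{equation} \label{setting}
\bu = \bx + \be, \qquad \|\bx\| = 1, \qquad \be \perp \bx, \qquad \eps = \|\be\|,
\end{equation}
where $\|\cdot\|$ is the 2-norm. Two classical estimates of $\lambda$ are the Rayleigh quotient and the harmonic Rayleigh quotient with target $\tau$,
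\[
\theta = \frac{\bu^T\!A\bu}{\bu^T\bu}, \qquad
\wt\theta_\tau = \frac{\bu^T(A-\tau I)\,A\bu}{\bu^T(A-\tau I)\,\bu}.
\]
Ferrandi and Hochstenbach \cite{FH} have added a third one, by means of the problem
\begin{equation} \label{def}
\mu = \min_{\alpha_1^2+\alpha_2^2=1} \ \|\alpha_1 \bu - \alpha_2 A\bu\|^2.
\end{equation}
The \emph{homogeneous Rayleigh quotient} is the ratio $\alpha = \alpha_1/\alpha_2$ at a minimizer. Its inverse had appeared before as a total least squares stepsize for gradient methods, in the work of Li and Xia \cite{LX}; see also Li, Zhang, and Xia \cite{LZX}.

The main result of \cite{FH} describes the accuracy of $\alpha$. For a simple eigenvalue $\lambda \ne 0$, it is stated in \cite[Prop.~5]{FH} that
\begin{align}
\frac{|\alpha-\lambda|}{|\lambda|} \ &\lesssim \ \frac{\eps^2}{1+\lambda^2} \, \max_{\lambda_i \ne \lambda} |(\lambda_i-\lambda)(\lambda_i+\lambda^{-1})|, \label{upper} \\
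\frac{|\alpha-\lambda|}{|\lambda|} \ &\gtrsim \ \frac{\eps^2}{1+\lambda^2} \, \min_{\lambda_i \ne \lambda} |(\lambda_i-\lambda)(\lambda_i+\lambda^{-1})|, \label{lower}
\end{align}
where $\lesssim$ and $\gtrsim$ allow an additive $\calo(\eps^4)$-term as $\eps \to 0$. Two derivations are given there, and we know of no others. The first solves \eqref{def} in closed form, expands a reciprocal and a square root, and collects the terms. The second starts from a nonlinear Galerkin condition for $\alpha$, applies the implicit function theorem, and computes the gradient and the Hessian of $\bu \mapsto \alpha(\bu)$.

For the two classical quotients no expansion is needed, since their errors satisfy exact identities. We refer to Zhu, Argentati, and Knyazev \cite{ZAK} for $\theta$, and to Sleijpen and van den Eshof \cite{SE} for $\wt\theta_\tau$ (cf.~\cite[Sec.~3.1]{FH}). We show that $\alpha$ can be treated in the same way, without solving \eqref{def}.

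The paper is organized as follows. In Section~\ref{sec:id} we prove the error identity directly from the definition. In Section~\ref{sec:sens} we read off \eqref{upper}, and find that \eqref{lower} needs an extra hypothesis: it fails, for instance, for the middle eigenvalue of $\mathrm{diag}(1,2,3)$. We prove \eqref{lower} under a condition that is necessary and sufficient. The whole argument is contained in Propositions~\ref{prop:id} and~\ref{prop:sens}, and uses no result from \cite{FH}. Section~\ref{sec:con} concludes.

We stress that the ingredients are classical. The $2 \times 2$ eigenvalue equation below is the standard one for total least squares \cite{GVL}, and is also the starting point of \cite{FH}. Testing a perturbed eigenvalue equation against the complementary unperturbed eigenvector is the device behind the $\sin\theta$ theorem of Davis and Kahan \cite{DK}. The expansion \eqref{expansion}, and the observation that it agrees with that of $\wt\theta_\tau$ for $\tau = -\lambda^{-1}$, are due to \cite{FH}.

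\section{An error identity} \label{sec:id}
Let $C = [\bu \ \ {-A\bu}]$, and let $\bz = [\alpha_1, \, \alpha_2]^T$ be any minimizer of \eqref{def}. The matrix $C^TC - \mu I$ is positive semidefinite and its quadratic form vanishes at $\bz$, so
\begin{equation} \label{eig}
C^TC\,\bz = \mu\,\bz.
\end{equation}

\subsection{Derivation of the identity}
We will use the notation
\[
p(t) = (t-\lambda)(1+\lambda t), \qquad \kappa = \|I+\lambda A\| + \|A-\lambda I\|^2.
\]
In the first proposition, $\lambda$ may be zero or multiple.

\begin{proposition} \label{prop:id}
Let $\bu$ be as in \eqref{setting}, and put $\delta = \be^T(I+\lambda A)\,\be - \mu$. Then $|\delta| \le \kappa\,\eps^2$. If $1+\lambda^2+\delta \ne 0$, in particular if $\kappa\,\eps^2 < 1+\lambda^2$, then $\alpha$ is finite and unique, and
\begin{equation} \label{identity}
\alpha - \lambda = \frac{\be^T p(A)\,\be}{1+\lambda^2+\delta}.
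\end{equation}
\end{proposition}

\begin{proof}
Multiply \eqref{eig} on the left by $[1, \, -\lambda]$. With $\bw = C\,[1, \, -\lambda]^T = (I+\lambda A)\,\bu$, this gives $\bw^T(\alpha_1\bu - \alpha_2A\bu) = \mu\,(\alpha_1-\lambda\alpha_2)$, that is,
\begin{equation} \label{tested}
(\alpha_1-\lambda\alpha_2)\,(\bw^T\bu-\mu) = \alpha_2 \ \bw^T(A-\lambda I)\,\bu.
\end{equation}
Since $A\bx = \lambda\bx$ and $\be \perp \bx$, every polynomial $q$ satisfies $\bu^Tq(A)\,\bu = q(\lambda) + \be^Tq(A)\,\be$. Taking $q(t) = 1+\lambda t$ on the left and $q = p$ on the right, we get
\[
(\alpha_1-\lambda\alpha_2)\,(1+\lambda^2+\delta) = \alpha_2 \ \be^Tp(A)\,\be.
\]
If $1+\lambda^2+\delta \ne 0$, then $\alpha_2 = 0$ would force $\alpha_1 = 0$. We may therefore divide by $\alpha_2$, and \eqref{identity} holds for every minimizer. Finally, trying the direction $[\lambda, \, 1]^T$ in \eqref{def} shows that $0 \le \mu \le \|(A-\lambda I)\,\bu\|^2 = \|(A-\lambda I)\,\be\|^2$, whence $|\delta| \le \kappa\,\eps^2$.
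\end{proof}

\subsection{Relation to the standard and harmonic Rayleigh quotients}
We make two remarks, neither of which is needed in Section~\ref{sec:sens}.

First, suppose that $\lambda \ne 0$ and that $\eps$ is small. Then $\bw$ is a multiple of $(A-\tau I)\,\bu$ for $\tau = -\lambda^{-1}$, so that $\wt\theta_\tau = \bw^T\!A\bu \,/\, \bw^T\bu$. Dividing \eqref{tested} by $\alpha_2\,\bw^T\bu$ gives
\[
\wt\theta_{-1/\lambda} - \lambda = \Big(1 - \frac{\mu}{\bw^T\bu}\Big)\,(\alpha-\lambda).
\]
Thus the two errors differ only by a factor $1+\calo(\eps^2)$. This explains the agreement of the two expansions noticed in \cite[Sec.~3.2]{FH}.

Second, although we have bypassed the closed formulas of \cite[Prop.~1]{FH} and \cite{LX}, they are easily recovered. Write $a = \bu^T\bu$, $b = \bu^T\!A\bu$, $c = \bu^T\!A^2\bu$, and let $b \ne 0$. Being singular, positive semidefinite, and not diagonal, $C^TC-\mu I$ has the form
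\[
\begin{bmatrix} a-\mu & -b \\ -b & c-\mu \end{bmatrix}
= \rho \begin{bmatrix} 1 & -\alpha \\ -\alpha & \alpha^2 \end{bmatrix}, \qquad \rho > 0, \quad \alpha \ne 0.
\]
Its kernel is spanned by $[\alpha, \, 1]^T$, so $\mu$ is a simple eigenvalue and this $\alpha$ is the homogeneous Rayleigh quotient. Comparing entries, we see that $r = \sqrt{(c-a)^2+4b^2}$ equals $\rho\,(1+\alpha^2)$, and that
\[
\mu = \frac{a+c-r}{2} < \min(a,c), \qquad
\alpha = \frac{b}{a-\mu} = \frac{c-\mu}{b} = \frac{c-a+r}{2b}.
\]
As $\mu \ge 0$, the value $\alpha$ lies between $\theta = b/a$ and $\wt\theta_0 = c/b$. By \eqref{def}, $\mu$ vanishes exactly when $\bu$ is an eigenvector, and then $A\bu = \alpha\bu$.

\section{Sensitivity analysis} \label{sec:sens}

\subsection{Upper and lower bounds}
It remains to see which values the numerator of \eqref{identity} can take. For a simple eigenvalue $\lambda$, define
\[
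J = \big[\min_{\lambda_i\ne\lambda} p(\lambda_i), \ \max_{\lambda_i\ne\lambda} p(\lambda_i)\big], \qquad
m = \min_{t\in J} |t|, \qquad
M = \max_{t\in J} |t| = \max_{\lambda_i\ne\lambda} |p(\lambda_i)|.
\]

\begin{proposition} \label{prop:sens}
Let $\bu$ be as in \eqref{setting}, with $\lambda$ simple and $\kappa\,\eps^2 \le \frac12\,(1+\lambda^2)$.
\begin{itemize}
\item[(i)] We have
\begin{equation} \label{expansion}
\alpha = \lambda + \frac{\be^Tp(A)\,\be}{1+\lambda^2} + R, \qquad |R| \le \frac{2\kappa M}{(1+\lambda^2)^2}\,\eps^4.
\end{equation}
\item[(ii)] The error satisfies
\[
\frac{m\,\eps^2}{1+\lambda^2} \ \lesssim \ |\alpha-\lambda| \ \lesssim \ \frac{M\,\eps^2}{1+\lambda^2},
\]
and neither $m$ nor $M$ can be improved.
\item[(iii)] Let $\lambda \ne 0$. Then \eqref{upper} holds. The bound \eqref{lower} holds for all directions of $\be$ if and only if the numbers $p(\lambda_i)$, $\lambda_i \ne \lambda$, all have the same sign or include a zero.
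\end{itemize}
\end{proposition}

\begin{proof}
In an orthonormal basis of eigenvectors, $\be^Tp(A)\,\be = \sum_{\lambda_i\ne\lambda} e_i^2\,p(\lambda_i)$, where $\sum_{\lambda_i \ne \lambda} e_i^2 = \eps^2$. As the direction of $\be$ varies, this number therefore takes exactly the values in $\eps^2J$. Part (i) now follows from \eqref{identity} and
\[
\Big|\frac{1}{1+\lambda^2+\delta} - \frac{1}{1+\lambda^2}\Big|
= \frac{|\delta|}{(1+\lambda^2)(1+\lambda^2+\delta)}
\le \frac{2\kappa\,\eps^2}{(1+\lambda^2)^2}.
\]
Part (ii) follows from (i), since $m\,\eps^2$ and $M\eps^2$ are the extreme values of $|\be^Tp(A)\,\be|$.

For (iii), divide (ii) by $|\lambda|$ and use $p(t)/\lambda = (t-\lambda)(t+\lambda^{-1})$. This gives \eqref{upper}. Under the stated condition we have $m = \min_{\lambda_i\ne\lambda}|p(\lambda_i)|$, so it also gives \eqref{lower}. Otherwise $m = 0 < \min_{\lambda_i\ne\lambda}|p(\lambda_i)|$, and \eqref{lower} fails because $m$ cannot be improved.
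\end{proof}

\subsection{Failure of the unrestricted lower bound}
For $\lambda \ne 0$, the polynomial $p$ changes sign at $\lambda$ and at $-\lambda^{-1}$. If $A$ is definite, the second point lies outside $[\lambda_1, \lambda_n]$. In this case Proposition~\ref{prop:sens}(iii) says that, among the simple eigenvalues, \eqref{lower} is true for the extreme ones and false for all interior ones. The next example can be checked from the definition alone.

\begin{example}
Take $A = \mathrm{diag}(1,2,3)$, $\lambda = 2$, and $\bu = [\sqrt7\,s, \ 1, \ \sqrt3\,s]^T$, so that $\eps^2 = 10s^2$. Then
\[
\|\alpha_1\bu-\alpha_2A\bu\|^2 = (1+8s^2)\,(\alpha_1-2\alpha_2)^2 + 2s^2\,(\alpha_1^2+\alpha_2^2).
\]
Hence $\alpha = \lambda$ for every $s$, whereas \eqref{lower} asserts a relative error of at least $\frac{3}{10}\,\eps^2 - \calo(\eps^4)$.
\end{example}

The discrepancy originates in \cite[Lemma~2]{FH}. The inequality $|\be^Tp(A)\,\be| \ge \eps^2\min_{\lambda_i\ne\lambda}|p(\lambda_i)|$ stated there overlooks cancellation between terms of opposite sign. The expansion and the upper bound of \cite{FH} are not affected. For indefinite matrices, cancellation may also occur at an extreme eigenvalue.

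\begin{example}
In \cite[Ex.~1]{FH}, the data are $A = \mathrm{diag}(-\frac23, \frac13, 2)$, $\lambda = 2$, and $\be = [-0.02, \ 0.01, \ 0]^T$. Here $p(-\frac23) = \frac89$ and $p(\frac13) = -\frac{25}{9}$, so the leading error term in \eqref{expansion} is
\[
\tfrac15\,\big(\tfrac{32}{9}-\tfrac{25}{9}\big)\cdot10^{-4} \approx 1.6\cdot10^{-5}.
\]
This matches the error reported there. It is well below the absolute error of about $8.9\cdot10^{-5}$ that the leading term of \eqref{lower} would require.
\end{example}

\section{Conclusions} \label{sec:con}
We have obtained the error of the homogeneous Rayleigh quotient exactly, by multiplying its $2\times2$ eigenvalue equation by $[1, \, -\lambda]$. The minimum $\mu$, which carries the square root of the closed formula, then enters only as a small term in a denominator, and a one-line estimate for it suffices.

The identity gives the expansion and the upper bound of Ferrandi and Hochstenbach in full, with an explicit remainder, and also covers the absolute error at a zero eigenvalue. Their lower bound does not hold as stated. We have proved it for all spectra for which it is true; for the remaining ones, the sharp lower bound is zero.

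\end{document}
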